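# A Short Proof of the Boundedness Theorem for Gaussian Bethe Free Energies

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the question of when the fractional Bethe free energy of a connected Gaussian network is bounded from below. Cseke and Heskes (2008) answered it with a three-case theorem, for which we give a short and elementary proof. After a rescaling, each edge of the network is described by a plane triangle, and all three cases follow from one expression for the free energy. The proof needs no minimization over the covariances, no limit in the fractional parameters and no asymptotic expansion. In the critical case, where the published argument examines a single ray, it gives a bound on the whole domain.

## 1 Introduction

Marginals of large probabilistic models are often approximated by message passing, whose fixed points are the stationary points of the Bethe free energy (Yedidia et al., 2000). One can also try to minimize this function directly, but for Gaussian models its infimum may be $-\infty$ (Welling and Teh, 2001). The same can happen for the fractional free energies of Wiegerinck and Heskes (2003), which weight the mutual information of each edge by a factor $1/\alpha_{ij}$.

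Cseke and Heskes (2008) characterized the models and weights for which this occurs. Their threshold is the one that Malioutov et al. (2006) had found for walk-summability and pairwise normalizability. Ruozzi and Tatikonda (2013) described this threshold through graph covers, and Ruozzi (2017) used covers to bound Bethe partition functions of continuous models. More recently, Watanabe (2026) related the threshold to the number of fixed points of ordinary Gaussian message passing. For the full boundedness theorem, with arbitrary weights and the critical case, the only argument we know is the original one, which also appears in Cseke and Heskes (2011).

That argument solves the stationarity equations for the edge covariances and substitutes the solutions back, which gives a function containing square roots and logarithms of square roots. A lower bound is obtained from monotonicity in $\alpha$ and the limit $\alpha\to\infty$. The other cases are treated by asymptotics along the Perron eigenvector. We replace these steps by a change of variables and two facts about triangles.

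Two of our ingredients are borrowed. Letting the standard deviations grow along the Perron eigenvector is the idea of Cseke and Heskes. Rescaling by this eigenvector to split a quadratic form into edge terms is the standard ground state transform, which also links walk-summability to pairwise normalizability and scaled diagonal dominance (Malioutov et al., 2006; Ruozzi and Tatikonda, 2013). Our contribution is to apply it with the covariances left free, and to settle the critical case by the Lemma in Section 3.

## 2 Background

Let $p(\mathbf{x})\propto\exp\{\mathbf{h}^T\mathbf{x}-\frac12\mathbf{x}^T\mathbf{J}\mathbf{x}\}$ be a Gaussian density in $N$ variables, with $\mathbf{J}$ symmetric and positive definite. The variables are scaled so that $\mathbf{J}=\mathbf{I}+\mathbf{R}$, where $\mathbf{R}$ has zero diagonal. The edge set $E$ consists of the unordered pairs $ij$ with $R_{ij}\neq0$, and we assume that this graph is connected.

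The approximate marginals have means $m_k$, standard deviations $\sigma_k>0$ and edge covariances $\sigma_{ij}$ with $|\sigma_{ij}|<\sigma_i\sigma_j$. There are no other constraints. In particular, the matrix $\mathbf{\Sigma}$ that collects the variances and covariances need not be positive definite. Given numbers $\alpha_{ij}>0$ for $ij\in E$, the fractional Bethe free energy is, up to an additive constant,

$$
\begin{aligned}
F_{\boldsymbol\alpha}(\mathbf{m},\mathbf{\Sigma})={}&\frac12\mathbf{m}^T\mathbf{J}\mathbf{m}-\mathbf{h}^T\mathbf{m}+\frac12\sum_k\sigma_k^2+\sum_{ij\in E}R_{ij}\sigma_{ij}\\
&-\frac12\sum_{ij\in E}\frac1{\alpha_{ij}}\log\left(1-\frac{\sigma_{ij}^2}{\sigma_i^2\sigma_j^2}\right)-\sum_k\log\sigma_k .
\end{aligned}\tag{1}
$$

This is equation (6) of Cseke and Heskes (2008) with the trace written out. The terms in $\mathbf{m}$ have a finite minimum and do not involve $\mathbf{\Sigma}$, so in deciding boundedness we may set $\mathbf{m}=\mathbf{0}$.

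Let $|\mathbf{R}|$ have entries $|R_{ij}|$, and write

$$
\lambda=\lambda_{max}(|\mathbf{R}|),\qquad A=\sum_{ij\in E}\frac1{\alpha_{ij}}=\frac12\sum_i\sum_{j:\,ij\in E}\frac1{\alpha_{ij}} .
$$

We use two standard facts. The first is part of the Perron–Frobenius theorem: there is a unit vector $\mathbf{u}$ with positive entries and $|\mathbf{R}|\mathbf{u}=\lambda\mathbf{u}$.[^1] The second follows from $\log z\le z$: for $a,b,z>0$,

$$
az^2-b\log z\;\ge\;-\frac{b^2}{4a}. \tag{2}
$$

[^1]: Take a unit vector maximizing $\mathbf{u}^T|\mathbf{R}|\mathbf{u}$ and replace its entries by their absolute values. It is still a maximizer, hence an eigenvector for $\lambda$. If $u_i=0$, then $\sum_j|R_{ij}|u_j=0$, so $\mathbf{u}$ vanishes at all neighbors of $i$. By connectedness it would then vanish everywhere.

## 3 Main results

In this section we rewrite (1) in terms of triangles, prove one inequality about them, and deduce the theorem. We introduce lengths $s_k>0$ and angles $\theta_{ij}\in(0,\pi)$ by

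$$
\sigma_k=u_ks_k,\qquad \sigma_{ij}=-\operatorname{sign}(R_{ij})\,\sigma_i\sigma_j\cos\theta_{ij}.
$$

The lengths and angles can be chosen freely, and they cover the whole domain of (1). To each edge we attach the triangle with sides $s_i$ and $s_j$ enclosing the angle $\theta_{ij}$. Its third side $d_{ij}>0$ satisfies

$$
d_{ij}^2=s_i^2+s_j^2-2s_is_j\cos\theta_{ij}.
$$

We give the edge the weight $w_{ij}=|R_{ij}|u_iu_j>0$.

**Property.** *Up to an additive constant, $F_{\boldsymbol\alpha}(\mathbf{0},\mathbf{\Sigma})$ equals*

$$
G=\frac{1-\lambda}{2}\sum_k u_k^2s_k^2+\frac12\sum_{ij\in E}w_{ij}d_{ij}^2-\sum_{ij\in E}\frac{\log\sin\theta_{ij}}{\alpha_{ij}}-\sum_k\log s_k. \tag{3}
$$

*Proof:* By the eigenvalue equation, the weights of the edges at node $k$ sum to $\lambda u_k^2$. Hence

$$
\frac12\sum_{ij\in E}w_{ij}d_{ij}^2=\frac\lambda2\sum_k\sigma_k^2+\sum_{ij\in E}R_{ij}\sigma_{ij},
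$$

so the non-logarithmic parts of (1) and (3) agree. The logarithmic parts differ by the constant $\sum_k\log u_k$. ∎

When $\lambda=1$ the first term of (3) vanishes, and the sides $d_{ij}$ alone must control the logarithms. The following inequality does this.

**Lemma** *Suppose $E\ne\emptyset$, and let $S=\max_k s_k$, $\tau=\max_{ij\in E}\sin\theta_{ij}$ and $D=\max_{ij\in E}d_{ij}$. Then $S\tau\le ND$.*

*Proof:* A side of a triangle is at least the difference of the other two sides, and at least the altitude from either of its endpoints. So on every edge

$$
|s_i-s_j|\le D\qquad\text{and}\qquad s_i\sin\theta_{ij}\le D.
$$

Choose an edge $ij$ with $\sin\theta_{ij}=\tau$. Every node is joined to $i$ by a path of at most $N-1$ edges, so $S\le s_i+(N-1)D$. Multiplying by $\tau\le1$ gives $S\tau\le s_i\tau+(N-1)D\le ND$. ∎

**Theorem** (Cseke and Heskes, 2008) *Consider a connected Gaussian network and arbitrary parameters $\alpha_{ij}>0$.*

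(1) *When $\lambda<1$, we have $\inf F_{\boldsymbol\alpha}>-\infty$.*

(2) *When $\lambda>1$, we have $\inf F_{\boldsymbol\alpha}=-\infty$.*

(3) *When $\lambda=1$, we have $\inf F_{\boldsymbol\alpha}>-\infty$ if and only if $A\ge N$.*

*Proof:* By the Property, it suffices to consider $G$.

*Statement (1):* The two middle terms of $G$, taken with their signs, are non-negative. What remains is a sum of $N$ functions of the form (2), each bounded from below.

*Statement (2), and necessity in statement (3):* For $t>1$, set every $s_k=t$, and let every $\theta_{ij}$ be the acute angle $\theta$ with $\sin\theta=1/t$. Then $d_{ij}^2=2t^2(1-\cos\theta)\le2t^2(1-\cos^2\theta)=2$, so

$$
G\le\frac{1-\lambda}{2}\,t^2+\sum_{ij\in E}w_{ij}+(A-N)\log t .
$$

As $t\to\infty$, this tends to $-\infty$ if $\lambda>1$, and also if $\lambda=1$ and $A<N$.

*Sufficiency in statement (3):* Let $\lambda=1$ and $A\ge N$. Then $E\neq\emptyset$, and we put $w=\min_{ij\in E}w_{ij}$. Since $\log\tau\le0$, the Lemma gives

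$$
G\;\ge\;\frac w2D^2-A\log\tau-N\log S\;\ge\;\frac w2D^2-N\log(S\tau)\;\ge\;\frac w2D^2-N\log(ND).
$$

By inequality (2), the last expression is at least $-N^2/(2w)-N\log N$. ∎

The last step supplies an estimate that the published argument omits. There, statement (3) is inferred from the behavior on the ray $\boldsymbol\sigma=t\mathbf{u}$, because the quadratic term dominates on every other ray. Such an inference needs a bound that is uniform near the ray. For instance, the function

$$
(s_1-s_2)^2-\log\left(1+s_1(s_1-s_2)^2\right)
$$

vanishes on the diagonal and tends to $+\infty$ on every other ray from the origin in the positive quadrant, yet it tends to $-\infty$ along $s_1=s_2+1$. The Lemma excludes this behavior for the free energy.

**Example** The regular networks studied by Cseke and Heskes show that both outcomes in statement (3) occur. Take a connected $K$-regular graph that contains an odd cycle, with $R_{ij}=1/K$ and $\alpha_{ij}=\alpha$ on all edges. Then $\lambda=1$, and the form $\mathbf{x}^T\mathbf{J}\mathbf{x}=\frac1K\sum_{ij\in E}(x_i+x_j)^2$ is positive definite. Since $A=NK/(2\alpha)$, the free energy is bounded from below exactly when $\alpha\le K/2$. The ordinary Bethe free energy of an odd cycle ($K=2$, $\alpha=1$) is an instance of the borderline case $A=N$. ∎

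## 4 Conclusions

The boundedness theorem follows from the law of cosines, a positive eigenvector and the inequality $\log z\le z$. Expression (3) also explains its two thresholds. The sign of $1-\lambda$ decides whether large variances raise or lower the energy. When $\lambda=1$, lengths of order $t$ have bounded energy only if the angles are $O(1/t)$. The node entropies then lower the free energy by about $N\log t$, while the mutual informations raise it by at least about $A\log t$, which leads to the condition $A\ge N$.

## References

B. Cseke and T. Heskes (2008). Bounds on the Bethe free energy for Gaussian networks. *Proceedings of the 24th Conference on Uncertainty in Artificial Intelligence*, 97–104. arXiv:1206.3243.

B. Cseke and T. Heskes (2011). Properties of Bethe free energies and message passing in Gaussian models. *Journal of Artificial Intelligence Research* 41, 1–24. arXiv:1401.3877.

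D. M. Malioutov, J. K. Johnson and A. S. Willsky (2006). Walk-sums and belief propagation in Gaussian graphical models. *Journal of Machine Learning Research* 7, 2031–2064.

N. Ruozzi (2017). A lower bound on the partition function of attractive graphical models in the continuous case. *Proceedings of the 20th International Conference on Artificial Intelligence and Statistics*, PMLR 54, 1048–1056.

N. Ruozzi and S. Tatikonda (2013). Message-passing algorithms for quadratic minimization. *Journal of Machine Learning Research* 14. arXiv:1212.0171.

Y. Watanabe (2026). Gaussian belief propagation and periodic Jacobi matrices on trees: spectral curve, antibound poles, and fixed points. arXiv:2611.29381.

M. Welling and Y. W. Teh (2001). Belief optimization for binary networks: a stable alternative to loopy belief propagation. *Proceedings of the 17th Conference on Uncertainty in Artificial Intelligence*.

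W. Wiegerinck and T. Heskes (2003). Fractional belief propagation. *Advances in Neural Information Processing Systems* 15.

J. S. Yedidia, W. T. Freeman and Y. Weiss (2000). Generalized belief propagation. *Advances in Neural Information Processing Systems* 13.
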